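# The price of asymmetry in large-scale non-Lipschitz convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The level method of Ben-Tal and Nemirovski minimizes a bounded convex function, Lipschitz continuous or not, over a solid $X$ in a number of steps proportional to $s^2$, where $s$ is the asymmetry of $X$. We ask whether the square is necessary, and show that the answer depends on the difference body $X-X$. We propose a restricted memory level method whose search points are displaced towards an average of midpoints of chords of $X$. When $X-X$ is within a constant factor of the $n$-dimensional $\ell_1$ ball, the method reaches relative accuracy $\epsilon$ in $O(s\ln(2n)/\epsilon^2)$ oracle calls. For the $\ell_p$ ball with fixed $p\in(1,2]$, the bound is $O(\min\{s^2,sn^{1-1/p},n\}/\epsilon^2)$. For the nuclear norm ball of symmetric $n\times n$ matrices with diagonal blocks of size $b$, it is $O(\min\{s^2,s\sqrt b,n\}\ln(2n)/\epsilon^2)$. These bounds extend to saddle point problems and variational inequalities with semi-bounded monotone operators. For $s\ge16$, small $\epsilon$ and an allowed distortion of at least 16, we construct solids on which no randomized first order method beats the smaller of these bounds and the dimension by more than logarithmic factors. In the large-scale $\ell_1$ case the bounds match up to an absolute constant. Only oracle calls are counted.

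## 1 Introduction

Efficiency estimates for subgradient-type methods usually involve the Lipschitz constant of the objective, which may be huge or infinite. Ben-Tal and Nemirovski [2, Section 4] showed that symmetry of the domain can replace Lipschitz continuity. Consider the problem $\min_{x\in X}f(x)$, where $X$ is a solid (a convex compact set with nonempty interior) and $f$ is convex and finite in a neighbourhood of $X$. They measure the error in units of

$$V_X[f]=\sup\{\langle\zeta,y-x\rangle:\ x,y\in X,\ \zeta\in\partial f(x)\}\le\max_Xf-\min_Xf .$$

Two numbers describe their domains. Let $K$ be the unit ball of a norm. For $s\ge1$ and $\rho\in(0,1]$, call $X$ an *$(s,\rho)$-solid* for $K$ if

$$X\subseteq K,\qquad \tfrac12(X-X)\supseteq\rho K,\qquad c-s^{-1}(X-c)\subseteq X\ \text{ for some }c\in X. \tag{1}$$

In the notation of [2], $s=1/\Theta_1$ and $\rho=\Theta_2$. The least possible $s$ is the Minkowski asymmetry of $X$. It equals 1 for a ball and $n$ for an $n$-dimensional simplex.

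Put $\delta=\rho\epsilon$. The GNERML scheme of [2] finds a point with error of order $\epsilon V_X[f]$ in

$$O(1)\,s^2/\delta^2\quad\text{or}\quad O(1)\,s^2\ln (2n)/\delta^2 \tag{2}$$

steps. The first estimate is for the Euclidean ball, and the second is for the $\ell_1$ ball and the nuclear norm ball. With the usual $\ell_p$ prox-function, the same scheme gives a factor $s^2$ for $\ell_p$ balls too.

Is this factor a property of the problem or of the method? It turns out that this depends on $K$. For every $(s,\rho)$-solid and every $\epsilon\in(0,1]$, the method of this paper reaches the error $\epsilon V_X[f]$ within the following numbers of oracle calls.

**A.** If $K$ is the $\ell_1$ ball in $\mathbf R^n$, then $O(1)\,s\ln(2n)/\delta^2$.

**B.** If $K$ is the nuclear norm ball of symmetric $n\times n$ matrices with diagonal blocks of size $b$, then $O(1)\min\{s^2,s\sqrt b,n\}\ln(2n)/\delta^2$.

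**C.** If $K$ is the $\ell_p$ ball in $\mathbf R^n$, $1<p\le2$, and $q=p/(p-1)$, then $O(1)\,q\min\{s^2,sn^{1/q},n\}/\delta^2$.

We also prove lower bounds, valid when $s\ge16$, $\rho\le1/16$ and $\epsilon$ is small. They show that the better of our method and the center of gravity method is worst-case optimal up to logarithmic factors and, in case C, a factor depending on $p$. Estimate A is optimal up to an absolute constant when $n\ge s^2\delta^{-8}$.

The price of asymmetry thus has three regimes: it is first quadratic, then linear, and finally it saturates. The first transition occurs at $s^2=b$ or $s^2=n^{2/q}$. Up to logarithms and constants depending on $p$, this is the largest dimension of a nearly Euclidean linear image of $K$.

In particular, the $\ell_1$ ball and the ball of full matrices, which have identical estimates in [2], behave differently. For fixed small $\rho,\epsilon$ and $s=\sqrt n$, the first needs $O(\sqrt n\ln n)$ calls, while the second may need order $n$.

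The method rests on one observation. A subgradient of $f$ defines an affine function that is nonnegative on $X$. The value of such a function at the center $c$ bounds its slope in all directions, at the cost of a factor $s$. Its value at the midpoint of a long chord bounds the slope along that chord, with no such factor. We move each search point slightly towards an average of the center and of chord midpoints, with the chords chosen to fit the current curvature of the prox-function. One oracle call then gives both kinds of control.

**Earlier work.** The dependence of complexity on the shape of the domain goes back to Nemirovski and Yudin [15]. The level scheme and its restricted memory version come from [13, 11, 2]. Cutting plane methods for semi-bounded operators [14] need no symmetry, but their estimates are at least linear in the dimension. The radial methods of Renegar [18] and Grimmer [9] need no Lipschitz constant, and their estimates are quadratic in a ratio of outer and inner radii. Nesterov's barrier subgradient method [16] depends on a barrier parameter. Recent results on mismatched geometries [4] concern Lipschitz objectives on symmetric balls. We know of no improvement of (2) under assumption (1), and of no lower bound in terms of both $s$ and the difference body.

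The closest phenomenon we know is the linear dependence on width in multiplicative weights methods [17]. That argument gives a bound of type A when $X$ itself is a polytope with few vertices, whereas (1) controls only $X-X$. Displacing an iterate in order to control a local norm resembles exploration in bandit algorithms [1]. Our matrix prox-function is the hypentropy of [7], and the sparse random signs used for C are familiar from Rosenthal's work [19]. The lower bounds use a sign-revealing argument as in [3], Euclidean sections as in [10], and random sign polytopes as in [8].

Section 2 presents the method and its efficiency estimates. Section 3 gives the lower bounds. Section 4 discusses extensions and implementation. The proofs are in the Appendix.

**Notation.**

- $\mathcal X$ is a Euclidean space, $\|\cdot\|$ is a norm on it with unit ball $K$, and $\|\cdot\|_*$ is the conjugate norm. Each $O(1)$ is a positive absolute constant. Throughout, $\delta=\rho\epsilon$.
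- $B_p^n$ is the unit $\ell_p$ ball in $\mathbf R^n$, and $q=p/(p-1)$.
- $\mathcal D_{n,b}$ is the unit ball of the nuclear norm in the space of symmetric block-diagonal matrices with $n/b$ blocks of size $b$. This space carries the Frobenius inner product. Note that $\mathcal D_{n,1}=B_1^n$.
- A *Euclidean quotient of dimension $a$* of a unit ball $K$ is a linear map $Q$ with $B_2^a\subseteq QK\subseteq2B_2^a$.

## 2 The anchored level method

### 2.1 The algorithm

**The purpose.** Let $X$ be an $(s,\rho)$-solid with center $c$ as in (1). At a point $x\in\operatorname{int}X$, an oracle returns a vector $\zeta\in F(x)$. The mapping $F$ is *semi-bounded*:

$$V_X[F]=\sup\{\langle\zeta,y-x\rangle:\ x,y\in X,\ \zeta\in F(x)\}<\infty .$$

We want search points $x_1,\dots,x_T$ whose answers $\zeta_1,\dots,\zeta_T$ satisfy

$$\max_{u\in X}\ \min_{t\le T}\ \langle\zeta_t,x_t-u\rangle\le\epsilon V_X[F]. \tag{3}$$

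If $F=\partial f$, then (3) and convexity give $\min_tf(x_t)-\min_Xf\le\epsilon V_X[f]$.

**Anchors.** By (1), for every $v$ with $\|v\|=1$ we can fix a point $\operatorname{mid}(v)$ such that $\operatorname{mid}(v)\pm\rho v\in X$. Let $Z$ be a random vector with finitely many values and $\mathbf E\|Z\|\le1$. Define

$$\bar w_Z=\mathbf E\big[\|Z\|\operatorname{mid}(Z/\|Z\|)\big]+(1-\mathbf E\|Z\|)\,c,\qquad w_Z=\tfrac12(c+\bar w_Z),$$

where the outcome $Z=0$ contributes zero to the expectation. We call $w_Z$ the *anchor* of $Z$. It is a deterministic point.

**Lemma 2.1.** *The anchor lies in $\operatorname{int}X$. If $h$ is an affine function with gradient $g$ and $h\ge0$ on $X$, then*

$$\rho\|g\|_*\le2s\,h(w_Z),\qquad \rho\,\mathbf E|\langle g,Z\rangle|\le2h(w_Z).$$

**The setup.** Let $\omega$ be a strictly convex, continuously differentiable function on $\mathcal X$. Put $\Omega=\max_K\omega-\min_K\omega$ and

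$$R_z(\xi)=\sup_x\big\{\langle\xi,x-z\rangle-[\omega(x)-\omega(z)-\langle\omega'(z),x-z\rangle]\big\}.$$

A *setup with constant $B$* consists of $\omega$ and, for every $z\in K$, a random vector $Z_z$ as above, such that

$$\|\gamma\|_*\le s,\quad \mathbf E|\langle\gamma,Z_z\rangle|\le1\quad\Longrightarrow\quad R_z(\eta\gamma)\le B\eta^2\quad\text{for }0\le\eta\le1/B. \tag{4}$$

Strong convexity of $\omega$ uses only the first premise in (4), and gives $B$ of order $s^2$. The gain will come from the second premise.

**The algorithm.** Fix $\epsilon\in(0,1]$, and set $X_1=X$ and $z_1=\operatorname{argmin}_X\omega$. Step $t$ is as follows.

1. Let $w_t$ be the anchor of $Z_{z_t}$. Call the oracle at
$$x_t=\frac{2z_t+\epsilon w_t}{2+\epsilon},$$
and let $\zeta_t$ be the answer. If $\zeta_t=0$, terminate.
2. Set $V_t=\max_{y\in X}\langle\zeta_t,y-x_t\rangle$ and
$$Y_t=\{x\in X_t:\ \langle\zeta_t,x_t-x\rangle\ge\epsilon V_t\}.$$
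If $Y_t=\emptyset$, terminate.
3. Set $z_{t+1}=\operatorname{argmin}_{Y_t}\omega$. Choose any closed convex localizer $X_{t+1}$ with
$$Y_t\subseteq X_{t+1}\subseteq\{x\in X:\ \langle\omega'(z_{t+1}),x-z_{t+1}\rangle\ge0\}.$$

As in [11, 2], rule 3 leaves the memory depth free. Its largest admissible localizer is cut off $X$ by one linear inequality. The method does not need to know $V_X[F]$.

### 2.2 Convergence analysis

**Theorem 2.1.** *On an $(s,\rho)$-solid, with a setup of constant $B$, the method terminates after at most $1+64B\Omega/\delta^2$ oracle calls. At termination, (3) holds.*

### 2.3 The standard setups

For $K=\mathcal D_{n,b}$ we take

$$\omega(x)=\operatorname{Tr}\big[x\operatorname{arsinh}(nx)-(x^2+n^{-2}I)^{1/2}\big]. \tag{5}$$

For $K=B_p^n$ with $1<p\le2$ we take

$$\omega(x)=(q-1)\|x\|_p^p. \tag{6}$$

**Theorem 2.2.** *For every $s\ge1$, the random vectors $Z_z$ can be chosen so that*

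(i) *the function (5) gives a setup with $\Omega\le\ln(2n+1)$ and $B\le8\min\{s^2,s\sqrt b,n\}$;*

(ii) *the function (6) gives a setup with $\Omega\le q-1$ and $B\le40\min\{s^2,sn^{1/q},n\}$.*

Together, Theorems 2.1 and 2.2 prove A, B and C.

## 3 Optimality

Let $N=N_K(s,\rho,\epsilon)$ be the least $T$ with the following property. For every $(s,\rho)$-solid $X$ there is a method, possibly randomized, that makes at most $T$ calls to a first order oracle and returns a point of $X$ with expected error at most $\epsilon$ whenever $V_X[f]\le1$. The method knows $X$. The oracle returns the value of $f$ and some subgradient.

**Theorem 3.1.** *There are absolute constants $c_0,\epsilon_0>0$ such that the following hold for $s\ge16$, $\rho\le1/16$ and $\epsilon\le\epsilon_0$.*

(i) *If $K=B_p^n$, $1<p\le2$, and $\epsilon\le\epsilon_0/\sqrt q$, then*
$$N\ge c_0\min\Big\{\frac{s^2}{q\delta^2},\ \frac{sn^{1/q}}{q\delta^2\sqrt{\ln(1/\delta)}},\ n\Big\}.$$

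(ii) *If $K=\mathcal D_{n,b}$, then*
$$N\ge c_0\min\Big\{\frac{\min\{s^2,s\sqrt b,n\}}{\delta^2\ln(1/\delta)},\ nb\Big\}.$$

(iii) *If $K=B_1^n$ and $n\ge s^2\delta^{-8}$, then $N\ge c_0\,s\ln n/\delta^2$.*

(iv) *If $K$ is any unit ball with a Euclidean quotient of dimension at least $s^2/\delta^2$, then $N\ge c_0s^2/\delta^2$.*

*The bounds hold already for piecewise linear objectives with values in $[0,1]$ on $X$.*

The terms $n$ and $nb$ are of the order of $\dim\mathcal X$. They correspond to the center of gravity method, which gives $N\le O(1)\dim\mathcal X\cdot\ln(2/\epsilon)$; see [15, 14]. Indeed, after that many cuts the localizer is too small to contain $(1-\frac\epsilon2)u+\frac\epsilon2X$ for any $u\in X$, and this implies (3). We arrive at the following conclusion.

**Corollary 3.1.** *Under the respective assumptions of Theorem 3.1, the smaller of the estimates for the anchored level method and the center of gravity method exceeds $N$ by at most a factor*

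- *$O(1)q^2\ln(1/\delta)$ in case (i);*
- *$O(1)\ln(2n)\ln(1/\delta)$ in case (ii);*
- *$O(1)$ in case (iii).*

*In particular, for fixed $p,\rho,\epsilon$ as in (i), the complexity for $B_p^n$ is of exact order $\min\{s^2,sn^{1-1/p},n\}$.*

Part (iv) shows that the Euclidean estimate in (2) is sharp in the large-scale case. By Dvoretzky's theorem, (iv) applies to every unit ball of sufficiently high dimension. So the factor $\ln n$ in A cannot be dropped, and no family of unit balls of unbounded dimension has a dimension-independent estimate that is subquadratic in $s$.

## 4 Extensions and implementation issues

**Variational inequalities and saddle points.** By the minimax theorem, (3) provides weights $\lambda_t\ge0$ with sum 1 such that

$$\max_{u\in X}\sum_t\lambda_t\langle\zeta_t,x_t-u\rangle\le\epsilon V_X[F].$$

Put $\tilde x=\sum_t\lambda_tx_t$. If $F$ is monotone, then $\langle\zeta,\tilde x-u\rangle\le\epsilon V_X[F]$ for all $u\in X$ and $\zeta\in F(u)$. If $F$ comes from a convex-concave function on a product domain, the same quantity bounds the duality gap at $\tilde x$, as in [2, Section 4.4]. Estimates A, B and C therefore hold for these problems too.

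**Polytopes.** Estimate A holds whenever $K$ is the convex hull of $n$ pairs of opposite points. To see this, write $K=AB_1^n$, and lift $c$ and the chord midpoints to points of $B_1^n$. The lifted points show that $\frac12\{x:\|x\|_1\le2,\ Ax\in X\}$ is a $(3s,\rho/2)$-solid for $B_1^n$. Apply A to $f(2Ax)$ on this solid.

**Computing the anchors.** For $K=B_1^n$ and $s\le n$, one may take

$$w_t=\tfrac12c+\tfrac12\sum_j\pi_j\operatorname{mid}(e_j),\qquad \pi_j\propto(z_{t,j}^2+n^{-2})^{1/2}.$$

This uses $n$ midpoints, which are computed once. For example, for $X=\{x:\|x_+\|_1+s\|x_-\|_1\le1\}$ one can take $c=0$, $\rho=1/2$ and $\operatorname{mid}(e_j)=e_j/2$. The anchor then costs $O(n)$ operations.

In the other setups the anchor may be an average of exponentially many midpoints. It requires no oracle calls, but we make no claim about its arithmetic cost.

**Scope.** Like the estimates (2), our results measure the error in units of $V_X$. We claim no improvement for the smaller functional $\mathbf V_{X,c,\Theta}$ that also appears in [2].

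## 5 Appendix: Proofs

Below, $\sigma_j$ are independent uniform signs. We use the Khinchin inequality [12]: for vectors $a_j$ in a Euclidean space,

$$\mathbf E\Big\|\sum_j\sigma_ja_j\Big\|_2\ge\frac1{\sqrt2}\Big(\sum_j\|a_j\|_2^2\Big)^{1/2}. \tag{7}$$

If $\Phi$ is the Legendre transform of $\omega$ and $\theta=\omega'(z)$, then

$$R_z(\xi)=\Phi(\theta+\xi)-\Phi(\theta)-\langle\xi,z\rangle .$$

### 5.1 Proof of Lemma 2.1

Take $y\in\operatorname{int}X$. The center $c$ is a proper convex combination of $y$ and the point $c-s^{-1}(y-c)\in X$, so it is interior. Since $\bar w_Z\in X$, the anchor is interior too.

For $y\in X$, the inequality $h(c-s^{-1}(y-c))\ge0$ gives $h(y)\le(1+s)h(c)$. Hence

$$2\rho\|g\|_*\le\max_Xh-\min_Xh\le2s\,h(c).$$

Next, $h(\operatorname{mid}(v)\pm\rho v)\ge0$ gives $\rho|\langle g,v\rangle|\le h(\operatorname{mid}(v))$. Averaging yields $\rho\,\mathbf E|\langle g,Z\rangle|\le h(\bar w_Z)$. Finally, both $h(c)$ and $h(\bar w_Z)$ are at most $2h(w_Z)$. □

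### 5.2 Proof of Theorem 2.1

By induction, $z_t$ minimizes $\omega$ on $X_t$, and every $u\in X\setminus X_t$ satisfies $\langle\zeta_\tau,x_\tau-u\rangle<\epsilon V_\tau$ for some $\tau<t$. Since $V_\tau\le V_X[F]$, either termination rule implies (3).

Suppose that step $t$ is not terminal. The point $x_t$ is interior and $\zeta_t\ne0$, so $V_t>0$. Consider

$$h(y)=1+\langle\zeta_t,x_t-y\rangle/V_t,$$

and let $g$ be its gradient. We have $h\ge0$ on $X$, $h(x_t)=1$ and $h(z_{t+1})\ge1+\epsilon$. The formula for $x_t$ gives $2h(z_t)+\epsilon h(w_t)=2+\epsilon$. Therefore

$$\langle g,z_{t+1}-z_t\rangle=h(z_{t+1})-h(z_t)\ge\frac\epsilon2\,\big(1+h(w_t)\big). \tag{8}$$

Put $\gamma=\rho g/(2+2h(w_t))$. By Lemma 2.1, $\gamma$ satisfies both premises of (4) at $z=z_t$. By (8), $\langle\gamma,z_{t+1}-z_t\rangle\ge\delta/4$.

Since $z_{t+1}\in X_t$, we also have $\langle\omega'(z_t),z_{t+1}-z_t\rangle\ge0$. The definition of $R_{z_t}$, with $\eta=\delta/(8B)$, now gives

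$$\omega(z_{t+1})-\omega(z_t)\ge\eta\langle\gamma,z_{t+1}-z_t\rangle-R_{z_t}(\eta\gamma)\ge\frac{\eta\delta}4-B\eta^2=\frac{\delta^2}{64B}.$$

All $z_t$ lie in $K$, so there are at most $64B\Omega/\delta^2$ nonterminal steps. □

### 5.3 Proof of Theorem 2.2(i)

The scalar function under the trace in (5) has derivative $\operatorname{arsinh}(nx)$. Hence $\Omega\le\operatorname{arsinh}n\le\ln(2n+1)$, and $\Phi(\theta)=n^{-1}\operatorname{Tr}\cosh\theta$.

Fix $z\in K$ and let $\theta=\omega'(z)$, so that $z=n^{-1}\sinh\theta$. Put

$$W=n^{-1}\cosh\theta=(z^2+n^{-2}I)^{1/2}.$$

Then $W\succeq I/n$ and $\operatorname{Tr}W\le2$.

If $\|\xi\|_*\le1$, then $e^{\pm\xi}\preceq I\pm\xi+\xi^2$. Combining this with the Golden–Thompson inequality $\operatorname{Tr}e^{A+A'}\le\operatorname{Tr}(e^Ae^{A'})$, we get $R_z(\xi)\le\operatorname{Tr}(W\xi^2)$. It therefore suffices to choose $Z_z$ so that the premises of (4) imply

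$$\operatorname{Tr}(W\gamma^2)\le B,\qquad\|\gamma\|_*\le B. \tag{9}$$

Let $W_J$ and $\gamma_J$ be the diagonal blocks, and put $\tau_J=\operatorname{Tr}W_J$ and $r_J=\operatorname{Tr}(W_J\gamma_J^2)$. Note that $r_J\le s^2\tau_J$.

For each block, let $u_J$ be a vector of independent signs. Let $v_J=\sum_j\sigma_j\sqrt{\lambda_j}\,\phi_j$, where $(\lambda_j,\phi_j)$ are the eigenvalues and orthonormal eigenvectors of $W_J$. All the signs are independent. Put $Z_J=\frac12(u_Jv_J^T+v_Ju_J^T)$, placed in block $J$. Then $\|Z_J\|\le\sqrt{b\tau_J}$.

Applying (7) first to the $u_J$ and then to the $v_J$, we obtain

$$\mathbf E|\langle\gamma,Z_J\rangle|\ge\tfrac12\sqrt{r_J},\qquad \mathbf E\Big|\Big\langle\gamma,\sum_JZ_J\Big\rangle\Big|\ge\tfrac12\sqrt{\operatorname{Tr}(W\gamma^2)} .$$

There are three choices for $Z_z$.

*The bound $2s^2$.* Take $Z_z=0$. Then (9) holds with $B=2s^2$.

*The bound $4s\sqrt b$.* Draw $J$ with probability $\tau_J/\operatorname{Tr}W\ge\tau_J/2$, and take $Z_z=Z_J/\sqrt{b\tau_J}$. Then

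$$1\ge\mathbf E|\langle\gamma,Z_z\rangle|\ge\frac1{4\sqrt b}\sum_J\sqrt{\tau_Jr_J}\ge\frac{\operatorname{Tr}(W\gamma^2)}{4s\sqrt b}.$$

So (9) holds with $B=4s\sqrt b$.

*The bound $8n$.* Take $Z_z=(2n)^{-1/2}\sum_JZ_J$. Its norm is at most 1 by the Cauchy inequality. The second premise of (4) gives $\operatorname{Tr}(W\gamma^2)\le8n$. Since $W\succeq I/n$, it follows that $\|\gamma\|_*^2\le8n^2$. So (9) holds with $B=8n$. □

### 5.4 Proof of Theorem 2.2(ii)

Here $\Omega=q-1$ and $\Phi(\theta)=\sum_j|\theta_j/q|^q$. For $\theta=\omega'(z)$ we have $|\theta_j/q|^{q-2}=|z_j|^{2-p}$, with the convention $0^0=1$.

The second derivative of $|x/q|^q$ is at most $|x/q|^{q-2}$. Let $x$ lie between $\theta_j$ and $\theta_j+\xi_j$. If $|\xi_j|\le|\theta_j|/(q-1)$, then $|x/q|^{q-2}\le e|z_j|^{2-p}$. Otherwise $|x|\le q|\xi_j|$, and $|x/q|^{q-2}\le|\xi_j|^{q-2}$. Taylor's formula therefore gives

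$$R_z(\xi)\le\tfrac e2\,S(\xi)+\tfrac12\|\xi\|_q^q,\qquad S(\xi)=\sum_j|z_j|^{2-p}\xi_j^2 .$$

It suffices to derive from the premises of (4) that

$$S(\gamma)\le M,\qquad\|\gamma\|_q^p\le M \tag{10}$$

for some $M\le20\min\{s^2,sn^{1/q},n\}$. Indeed, for $\eta\le1/M$ we then have $\|\eta\gamma\|_q^q\le\eta^qM^{q-1}\le M\eta^2$, so that (4) holds with $B=2M$.

By Hölder's inequality, for every index set $J$,

$$\sum_{j\in J}|z_j|^{2-p}\gamma_j^2\le s^2\Big(\sum_{j\in J}|z_j|^p\Big)^{(2-p)/p}. \tag{11}$$

*The case $s\le n^{1/q}$.* Take $Z_z=0$. By (11), (10) holds with $M=s^2$.

*The case $s\ge n^{1/p}$.* Put $\lambda_j^2=(|z_j|^p+1/n)^{(2-p)/p}/(2n)$ and $Z_z=(\sigma_j\lambda_j)_j$. By concavity,

$$\sum_j\lambda_j^p\le(2n)^{-p/2}\,n^{p/2}\,2^{1-p/2}\le1 .$$

By (7), $\sum_j\lambda_j^2\gamma_j^2\le2$. This gives both $S(\gamma)\le4n$ and $\|\gamma\|_q^2\le\|\gamma\|_2^2\le4n^{2/p}$. So (10) holds with $M=4n$.

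*The case $n^{1/q}<s<n^{1/p}$.* Here $p<2$. Put

$$L=sn^{1/q},\qquad\beta=(sn^{-1/q})^{p/(2-p)},\qquad\pi_j=\min\{1,\beta|z_j|^p\},\qquad\lambda_j^2=\frac{|z_j|^{2-p}}{L\pi_j},$$

with $\lambda_j=0$ when $z_j=0$. Let $\chi_j$ be independent Bernoulli variables with means $\pi_j$, independent of the signs. Take $Z_z=(\sigma_j\chi_j\lambda_j)_j$. Using $\pi_j\le\beta|z_j|^p$ and then concavity,

$$\mathbf E\|Z_z\|_p^p=\sum_j\pi_j\lambda_j^p\le L^{-p/2}\beta^{(2-p)/2}\sum_j(|z_j|^p)^{2-p}\le n^{-p/q}\,n^{p-1}=1 .$$

Let $y_j=\lambda_j\gamma_j/3$ and $H=\sum_j\chi_jy_j^2$. By (7), $\mathbf E\sqrt H\le\sqrt2/3<1/2$. Since $e^{-x}\ge1-\sqrt x$ for $x\ge0$,

$$\tfrac12\le\mathbf Ee^{-H}\le\exp\Big(-\sum_j\pi_j(1-e^{-y_j^2})\Big).$$

It follows that $\sum_j\pi_j\min\{y_j^2,1\}\le\ln2/(1-e^{-1})\le2$.

Let $J=\{j:|y_j|>1\}$. The coordinates outside $J$ contribute $9L\sum_{j\notin J}\pi_jy_j^2\le18L$ to $S(\gamma)$.

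For $j\in J$ we have $\pi_j\le\pi_j|y_j|\le\mathbf E\sqrt H<1$, and hence $\pi_j=\beta|z_j|^p$. Thus $\sum_{j\in J}|z_j|^p\le2/\beta$. By (11), the coordinates in $J$ contribute at most $s^2(2/\beta)^{(2-p)/p}\le2L$.

Finally, $s<n^{1/p}$ gives $\|\gamma\|_q^p\le s^p\le L$. So (10) holds with $M=20L$. □

### 5.5 A family of hard solids

In the rest of the Appendix, $s\ge16$, $\rho\le1/16$ and $\epsilon\le1/25$. For $y\in\mathbf R^{a\times k}$, let $[y]\in\mathbf R^a$ be the vector with entries $\max_i|y_{ji}|$. Inequalities between vectors, and absolute values of vectors, are taken coordinatewise.

**Lemma 5.1.** *Let $|||\cdot|||$ be a norm on $\mathbf R^a$ that is monotone in the absolute values of the coordinates and satisfies*

$$|||\mathbf 1|||=1,\qquad\frac1a\|t\|_1\le|||t|||,\qquad\|t\|_\infty\le\frac s{16}|||t|||.$$

*Suppose that linear maps $P:\mathcal X\to\mathbf R^a$ and $G:\mathcal X\to\mathbf R^{a\times k}$ have the following properties:*

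(a) *$|||Px|||\le4\|x\|$ and $|||[Gx]|||\le\|x\|$ for all $x$;*

(b) *whenever $|||t|||\le1$ and $\|y\|_\infty\le100\delta$, some $x\in K$ has $Px=t$ and $Gx=y$.*

*Then $N>ak/8$.*

**Proof.** Put

$$X=\Big\{x\in K:\ \frac{[Gx]}{4\rho}\le Px,\ \ \sum_j(Px)_j\le a\Big\}.$$

*The difference body.* Let $v\in K$ and $t=\rho|Pv|+\frac14[Gv]$. By (a), $|||t|||\le1/2$. By (b), there is $m\in\frac12K$ with $Pm=t$ and $Gm=0$. The points $x=m\pm\rho v$ lie in $K$ and satisfy

$$Px\ge\tfrac14[Gv]=\frac{[Gx]}{4\rho},\qquad|||Px|||\le\tfrac34 .$$

So they lie in $X$. Hence $\frac12(X-X)\supseteq\rho K$, and $X$ is a solid.

*The asymmetry.* By (b), there is $c\in\frac12K$ with $Pc=\frac12\mathbf 1$ and $Gc=0$. Clearly $c\in X$. Every $x\in X$ satisfies $0\le Px\le\frac s4\mathbf 1$. Therefore $x'=c-s^{-1}(x-c)$ lies in $K$ and satisfies

$$\frac{[Gx']}{4\rho}\le\frac{Px}s\le\tfrac14\mathbf 1\le Px'\le\mathbf 1 .$$

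Thus $x'\in X$, and $X$ is an $(s,\rho)$-solid.

*The objectives.* Write $t_j(x)=(Px)_j$, $l_{ji}(x)=(Gx)_{ji}/(4\rho)$ and $\mu=25\epsilon\le1$. For $\sigma\in\{\pm1\}^{a\times k}$ let

$$f_\sigma=\tfrac12\max\Big\{0,\ \max_j(1-t_j),\ \max_{j,i}\,(1+\mu-t_j-\sigma_{ji}l_{ji})\Big\}.$$

On $X$ we have $|l_{ji}|\le t_j$, so $0\le f_\sigma\le1$ there, and $V_X[f_\sigma]\le1$. By (b), some $u\in K$ has $t_j(u)=1$ and $l_{ji}(u)=\mu\sigma_{ji}$ for all $j,i$. This point lies in $X$, and $f_\sigma(u)=0$.

*The oracle.* At a query point, list the affine pieces of all the functions $f_\sigma$ in nonincreasing order of their values, breaking ties by a fixed rule. Scan the list until a piece of the actual objective is met, and return its value and gradient. We also reveal $\sigma_{ji}$ for every pair $(j,i)$ encountered in the scan. This can only help the method.

Draw $\sigma$ uniformly. Given the history, the unrevealed signs are independent and uniform. Each newly revealed sign stops the scan with probability $1/2$. So a call reveals at most two new signs on average. By Markov's inequality, after $T\le ak/8$ calls fewer than $ak/2$ signs are revealed with probability at least $1/2$.

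*The error.* Condition on such a history and on the output $x\in X$. If $t_j(x)\le1-\mu/3$ for some $j$, then $f_\sigma(x)\ge\mu/6$.

Otherwise, $\sum_jt_j(x)\le a$ implies that at least $a/2$ indices satisfy $t_j(x)\le1+\mu/3$. For one of them, some sign $\sigma_{ji}$ is unrevealed. With probability at least $1/2$ we have $\sigma_{ji}l_{ji}(x)\le0$, and then $f_\sigma(x)\ge\mu/6$ again.

The expected error is therefore at least $\mu/24>\epsilon$. □

We construct $P$ and $G$ from direct sums.

**Lemma 5.2.** *Let $1\le p\le2$ and $16a_1^{1/p}a_0^{1/2}\le s$. Suppose that $\mathcal X$ has a subspace which is the range of a projection of norm one and is isometric to the $\ell_p$-sum of $a_1$ copies of a normed space $E'$ and $a_1$ copies of a normed space $E''$. Suppose that the unit ball of $E'$ has a Euclidean quotient $Q$ of dimension $a_0$, and that a linear map $G_0:E''\to\mathbf R^{a_0\times k}$ satisfies*

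$$\|[G_0x]\|_2\le\|x\|,\qquad G_0\{x:\|x\|\le1\}\supseteq\{y:\|y\|_\infty\le200\delta/\sqrt{a_0}\}. \tag{12}$$

*Then $N>a_0a_1k/8$.*

**Proof.** Let $a=a_0a_1$ and $s_0=a_1^{1/p}a_0^{1/2}$. Split $t\in\mathbf R^a$ into $a_1$ groups $t_J$ of size $a_0$, and put

$$|||t|||=s_0^{-1}\Big(\sum_J\|t_J\|_2^p\Big)^{1/p}.$$

This norm has the properties required in Lemma 5.1, by the power mean inequality.

After projecting onto the subspace, let $P$ apply $2s_0Q$ to each copy of $E'$, and let $G$ apply $s_0G_0$ to each copy of $E''$. Property (a) is immediate.

In (b), the vector $t$ has a preimage of norm at most $1/2$ in the copies of $E'$. By (12), the matrix $y$ has a preimage in the copies of $E''$ of norm at most $a_1^{1/p}\sqrt{a_0}/(2s_0)=1/2$. The sum of these preimages is the required point. □

**Lemma 5.3.** *Let $E''$ be an $m$-dimensional Euclidean space with a norm $\|\cdot\|\ge\|\cdot\|_2$. Let $g$ be a standard Gaussian vector in $E''$. Assume that, for some $d,\kappa>0$,*

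$$\|v\|_*\ge\sqrt{d/m}\,\|v\|_2\ \text{ for all }v,\qquad\mathbf E\|g\|_*\le\kappa\sqrt d .$$

*Then a map $G_0$ satisfying (12) exists, provided that*

$$16a_0k\le m,\qquad a_0\ln(2k)\le\kappa^2d,\qquad k\le(5200\kappa\delta)^{-2}. \tag{13}$$

**Proof.** Let $\Gamma$ be a standard Gaussian $a_0k\times m$ matrix. We use two standard facts; see [5].

- Chevet's inequality: for subsets $S,S'$ of Euclidean unit balls, $\mathbf E\sup_{x\in S,v\in S'}\langle v,\Gamma x\rangle$ is at most $\sqrt2$ times the sum of their Gaussian widths. The width of $S$ is $\mathbf E\sup_{x\in S}\langle g,x\rangle$.
- The least singular value of $\Gamma^T$ is below $\sqrt m-\sqrt{a_0k}-\tau$ with probability at most $e^{-\tau^2/2}$.

Take for $S$ the unit ball of $E''$, and $S'=\{v:\sum_j(\sum_i|v_{ji}|)^2\le1\}$. The expected maximum of the squares of $k$ standard normal variables is at most $4\ln(2k)$. Hence

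$$\mathbf E\sup_{\|x\|\le1}\|[\Gamma x]\|_2\le\sqrt2\big(\kappa\sqrt d+2\sqrt{a_0\ln(2k)}\big)\le3\sqrt2\,\kappa\sqrt d .$$

The supremum thus exceeds $13\kappa\sqrt d$ with probability at most $1/3$. With $\tau=\sqrt m/4\ge1$, the least singular value is below $\sqrt m/2$ with probability at most $e^{-1/2}$.

Since $1/3+e^{-1/2}<1$, some $\Gamma$ avoids both events. Put $G_0=\Gamma/(13\kappa\sqrt d)$. The first part of (12) holds, and

$$\|G_0^Tv\|_*\ge\frac{\|v\|_2}{26\kappa}\ge\frac{\|v\|_1}{26\kappa\sqrt{a_0k}}\ge\frac{200\delta}{\sqrt{a_0}}\,\|v\|_1 .$$

By separation, this is the second part of (12). □

### 5.6 Proof of Theorem 3.1

Two opposite linear objectives on $X=K$ show that $N\ge1$. In (i) and (ii) we may therefore assume that $\dim\mathcal X$ exceeds any given absolute constant. Put $\bar s=s/16\ge1$.

**Proof of (i).** We take $E'=E''=\ell_p^m$. Lemma 5.3 applies with $d=m^{2/q}$ and $\kappa=\sqrt q$.

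By [6], there is an absolute constant $c_1\in(0,1]$ such that $\ell_q^m$, for $q\ge2$, contains a 2-isomorphic copy of $\ell_2^{a_0}$ whenever $a_0\le\max\{1,c_1m^{2/q}\}$. By duality, $B_p^m$ then has a Euclidean quotient of dimension $a_0$.

Put

$$k=\big\lfloor\min\{(5200\sqrt q\,\delta)^{-2},\ n/64\}\big\rfloor\ge1,\qquad\bar n=n/4,\qquad\tau=c_1/\ln(4k).$$

Suppose that real numbers $\alpha_0,\alpha_1\ge1$ satisfy

$$\alpha_1^{1/p}\alpha_0^{1/2}\le\bar s,\qquad16k\alpha_0\alpha_1\le\bar n,\qquad\alpha_0\le\max\{1,\tau(\bar n/\alpha_1)^{2/q}\}. \tag{14}$$

Take $a_0=\lfloor\alpha_0\rfloor$, $a_1=\lfloor\alpha_1\rfloor$ and $m=\lfloor n/(2a_1)\rfloor\ge\bar n/\alpha_1$. The Euclidean quotient exists, and (13) holds. When $a_0=1$, the middle condition of (13) follows from $\ln(2k)\le\ln m\le qm^{2/q}$. Lemmas 5.2 and 5.3 give $N>\alpha_0\alpha_1k/32$.

The pair $\alpha_0=\alpha_1=1$ satisfies (14). Now let

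$$U=\min\{\bar s^2,\ \bar s\sqrt\tau\,\bar n^{1/q},\ \bar n/(16k)\},$$

and suppose that $U>1$. Let $\alpha_1$ be the largest number in $[1,U]$ with $\alpha_1^{1-2/q}\le\bar s^2/U$, and let $\alpha_0=U/\alpha_1$.

Since $2/p-1=1-2/q$, the first two conditions of (14) hold. If $\alpha_1=U$, the third is trivial. Otherwise

$$\alpha_1^{1-2/q}=\frac{\bar s^2}U\ge\frac U{\tau\bar n^{2/q}},$$

which is the third condition.

Thus $N>\max\{1,U\}\,k/32$. If $k=\lfloor n/64\rfloor$, this is of order at least $n$. Otherwise $k$ is of order $1/(q\delta^2)$ and $\ln(4k)\le2\ln(1/\delta)$. In both cases (i) follows.

**Proof of (ii).** Let $b'=\max\{1,\lfloor b/2\rfloor\}$ and $m_1=b'(b'+1)/2$. The space contains $r$ disjoint diagonal blocks of size $b'$, where $r=2n/b$ if $b\ge2$, and $r=n$ if $b=1$. Restriction to any collection of these blocks does not increase the nuclear norm. Also $b'\ge b/3$, $rb'\ge2n/3$ and $rm_1\ge nb/9$. We may assume that $rm_1\ge64$, and then $r\ge2$.

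Let $k\ge1$ be the largest integer with

$$k\le rm_1/64,\qquad k\ln(32k)\le(15600\,\delta)^{-2}.$$

Put

$$U=\min\{\bar s^2,\ \bar s\sqrt{b'},\ rb'/2,\ rm_1/(64k)\}\ge1,$$

$$a_0=\lfloor\min\{U,b'\}\rfloor,\qquad a_1=\lfloor\max\{1,U/b'\}\rfloor .$$

Then $a_1\sqrt{a_0}\le\bar s$, $a_1\le r/2$ and $U/4\le a_0a_1\le U$.

Let $E'=E''$ consist of $\nu=\lceil16a_0k/m_1\rceil$ blocks of size $b'$. Since $a_0\le m_1$, we have $\nu\le16k$. Since

$$\frac{16a_0k}{m_1}\le\frac r{4a_1}\le\Big\lfloor\frac r{2a_1}\Big\rfloor,$$

there is room for $2a_1$ copies.

Let $Q$ map a matrix to twice the first $a_0$ entries of its first row. This is a Euclidean quotient. Indeed, a row has Euclidean norm at most the nuclear norm. Conversely, the symmetric matrix supported on its first row and column, with first row $t$, has nuclear norm at most $2\|t\|_2$.

In Lemma 5.3 we have $m=\nu m_1$. The first assumption holds with $d=(b'+1)/2$. The largest eigenvalue of a standard Gaussian block has mean at most $\sqrt{2b'}$ [5], and it is a 1-Lipschitz function of the block. Gaussian concentration gives

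$$\mathbf E\|g\|_*\le\sqrt{2b'}+\sqrt{2\ln(2\nu)}\le\kappa\sqrt d,\qquad\kappa=3\sqrt{\ln(32k)} .$$

All conditions in (13) hold. Lemma 5.2 with $p=1$ gives $N>Uk/32$.

If $k=\lfloor rm_1/64\rfloor$, this is of order at least $nb$. Otherwise $k$ is of order $\delta^{-2}/\ln(1/\delta)$. In both cases (ii) follows.

**Proof of (iii).** Put

$$r=\lfloor(800\delta)^{-2}\rfloor,\qquad l=\Big\lfloor\frac{\ln n}{2\ln44}\Big\rfloor,\qquad k=rl,\qquad m=3r^2l\,11^l .$$

For small $\epsilon_0$ we have $r,l\ge1$. Let $G_0$ be a $k\times m$ matrix of independent signs.

Fix $v\in\mathbf R^k$ with $\|v\|_1=1$, and split it into $l$ groups $v_J$ of size $r$. The fourth moment of $\sum_{i\in J}\sigma_iv_i$ is at most $3\|v_J\|_2^4$. By the Paley–Zygmund inequality and symmetry,

$$\operatorname{Prob}\Big\{\sum_{i\in J}\sigma_iv_i\ge\tfrac12\|v_J\|_2\Big\}\ge\tfrac3{32}>\tfrac1{11}.$$

So, with probability at least $11^{-l}$, a given column has inner product with $v$ at least $\frac12\sum_J\|v_J\|_2\ge1/(2\sqrt r)$. All $m$ columns fail with probability at most $e^{-3r^2l}$.

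The unit $\ell_1$ sphere has a $1/(4\sqrt r)$-net with at most $(1+8\sqrt r)^{rl}<e^{3r^2l}$ points. Hence some $G_0$ succeeds on the whole net. For this matrix and every $v$,

$$\|G_0^Tv\|_\infty\ge\frac{\|v\|_1}{4\sqrt r}\ge200\delta\|v\|_1 .$$

Thus (12) holds with $a_0=1$ and $E''=\ell_1^m$.

Take $E'=\mathbf R$ and $a_1=\lfloor\bar s\rfloor$. There is room for all the copies, because

$$a_1(m+1)\le s\,r^2\,44^l\le s\delta^{-4}\sqrt n\le n .$$

Lemma 5.2 gives $N>a_1rl/8$, which is of order $s\ln n/\delta^2$.

**Proof of (iv).** Let $a=\lfloor\bar s^2\rfloor$ and $k=\lfloor(400\delta)^{-2}\rfloor\ge1$. Since $a+ak\le s^2/\delta^2$, there is a Euclidean quotient $(Q',Q'')$ with values in $\mathbf R^a\times\mathbf R^{a\times k}$. Put

$$|||t|||=\|t\|_2/\sqrt a,\qquad P=2\sqrt a\,Q',\qquad G=\tfrac12\sqrt a\,Q''.$$

Property (a) of Lemma 5.1 is immediate. For $t,y$ as in (b), the pair $(t/(2\sqrt a),\,2y/\sqrt a)$ has Euclidean norm at most $\frac12+200\delta\sqrt k\le1$. So (b) holds as well. Hence $N>ak/8$, which is of order $s^2/\delta^2$. □
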